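\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{definition*}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rev}{\mathrm{Rev}}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}
\title{Preference-Informed Fairness with Self-Reported Preferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study fair decision-making when the decision-maker has to ask individuals
what they prefer. We build on \emph{preference-informed individual fairness}
(PIIF), introduced by Kim, Korolova, Rothblum and Yona [ITCS 2020]. With $k$
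outcomes and known preferences, PIIF can give the decision-maker nearly $k$
times the revenue of individual fairness. We show that this entire gain can be
lost when preferences are self-reported.

In the multiple-task setting of targeted advertising, we determine the
worst-case loss exactly. With two outcomes, a revenue-optimal PIIF policy can
be chosen by a strategyproof mechanism. For every $k\ge3$, no strategyproof
PIIF mechanism guarantees more than a $1/k$ fraction of the optimal PIIF
revenue, which is the guarantee of ignoring preferences altogether. The bound
applies to randomized and Bayesian incentive-compatible mechanisms, even if
each individual holds at most one private bit. If lying may gain an individual
$\gamma$ in utility, the best fraction is $\gamma+O(1/k)$. Finally, in the
single-task setting, we show that the loss is a factor $\Theta(k)$ for
stochastic-domination preferences and $\Omega(k^{2/3})$ for expected utilities.
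\end{abstract}

\section{Introduction}

Platforms that allocate ads and other opportunities are expected to treat
their users fairly while pursuing objectives of their own. \emph{Individual
fairness} (IF) \cite{DHPRZ} formalizes this expectation by requiring close
allocations for people who are close in a given metric. The requirement can be
expensive. With $k$ ad campaigns, showing everyone the same lottery secures a
$1/k$ fraction of the unconstrained optimum \cite{DI}, and there are instances
on which no IF policy does appreciably better \cite[Section 5.1]{KKRY}.

Kim, Korolova, Rothblum and Yona \cite{KKRY} proposed a way around this cost.
Under \emph{preference-informed individual fairness} (PIIF), individual $i$ has
no complaint about $j$ if she likes her own allocation at least as much as
\emph{some} allocation that would be individually fair relative to $j$'s.
PIIF relaxes both IF and envy-freeness (EF), and the decision-maker's best
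PIIF policy is the solution of a linear program. The program takes everyone's
preferences as input, an assumption that \cite[Section 6.3]{KKRY} singles out
as its most demanding technical one.

\paragraph{Asking for preferences.}
Suppose the platform simply asks. It is paid to show Ana an ad $c$ that she
dislikes, and the metric for $c$ says that Ana is identical to Hal. If $c$ is
the only ad she dislikes, PIIF caps her exposure to it at Hal's. Now suppose
that she dislikes a second ad $t$ equally, and that she and Hal are unrelated
for all ads other than $c$. The platform may then show her $c$ all the time.
Its justification is that it could have given her Hal's share of $c$ and
filled the rest with $t$. By disclosing her opinion of $t$, Ana has lost her
protection against $c$.

A better-designed platform might reward such disclosures, randomize, or use
some people's reports to discipline others. We ask how much any such design
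can achieve.

\subsection{This Work: The Price of Elicitation}

We take the metrics and the decision-maker's revenue function to be public. A
\emph{mechanism} maps reported preferences to a policy. We require that the
policy be PIIF for the reports and that nobody gain by misreporting.

\begin{definition*}[Price of elicitation]
The price of elicitation $\rho(k)$ is the infimum of all $\alpha$ such that
every instance with $k$ outcomes has a strategyproof PIIF mechanism that
earns, at every preference profile, at least $1/\alpha$ times the revenue of
the best PIIF policy for that profile.
\end{definition*}

The benchmark is itself fair, so $\rho(k)$ measures only the cost of
incentives. Giving everyone the uniform lottery shows that $\rho(k)\le k$.
Figure~\ref{fig:summary} lists our bounds.

\begin{figure}[ht]
\centering
\begin{tabular}{llll}
\toprule
Setting & Preferences & Price of elicitation & \\
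\midrule
either, $k=2$ & either & exactly $1$ & Theorem~\ref{thm:two}\\
multiple-task, $k\ge3$ & expected utility & exactly $k$ & Theorem~\ref{thm:main}\\
single-task & stochastic domination & $\Theta(k)$ & Theorem~\ref{thm:sd}\\
single-task & expected utility & $\Omega(k^{2/3})$, at most $k$ & Theorem~\ref{thm:eu}\\
\bottomrule
\end{tabular}
\caption{Summary of results}
\label{fig:summary}
\end{figure}

\subsection{Our Contributions}

Our main result is that $\rho(k)=k$ in the multiple-task setting for every
$k\ge3$. A fixed IF policy is one example of a strategyproof PIIF mechanism.
The theorem therefore extends the $1/k$ revenue barrier of \cite{KKRY} from IF
policies to all truthful ways of using PIIF. It holds even if the
decision-maker knows a product prior, needs only Bayesian incentive
compatibility, and knows every utility up to an arbitrarily small error. Three
outcomes are necessary: with two, the optimal PIIF policy is strategyproof for
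all metrics once ties are broken consistently.

We also determine what is gained by tolerating some manipulation. If a lie may
gain $\gamma$, the decision-maker can use the optimal policy with probability
$\gamma$ and ignore the reports otherwise. This is optimal up to an additive
$O(1/k)$ (Theorem~\ref{thm:robust}).

Finally, we show that a polynomial loss occurs with a single metric as well.
Our bound is tight up to a constant for stochastic domination. For expected
utilities we prove $\Omega(k^{2/3})$, and we do not know the right exponent.

\paragraph{Organization.}
Section~\ref{sec:model} gives the model and the positive results.
Sections~\ref{sec:single} and~\ref{sec:multi} prove the single-task and
multiple-task lower bounds and can be read independently.
Section~\ref{sec:discuss} discusses earlier work and the scope of our results.

\section{Strategyproof PIIF}
\label{sec:model}

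\paragraph{Preliminaries.}
Let $\X$ be a finite set of individuals and $\C$ a set of $k$ outcomes. An
\emph{allocation} is a distribution $p\in\Delta(\C)$, and a \emph{policy} is a
map $\pi:\X\to\Delta(\C)$. We write $\pi_i$ for the allocation of $i$, and
$p(c)$ or $p(U)$ for the mass of an outcome or a set.

Individual $i$ has a \emph{type} $u_i:\C\to\mathbb R$. We use the two
preference classes of \cite{KKRY}. Under \emph{expected utility},
$p\succeq_i q$ means $\sum_c u_i(c)p(c)\ge\sum_c u_i(c)q(c)$. Under
\emph{stochastic domination}, it means $p(U)\ge q(U)$ for every \emph{upper
set} $U=\{c:u_i(c)\ge x\}$. We often specify a type by its \emph{cost}, the
negative of its expected utility. Shifting and scaling a type into $[0,1]$
does not change its preferences. As in \cite{KKRY}, metrics take values in
$[0,1]$ and may place distinct individuals at distance zero.

\begin{definition}[PIIF \cite{KKRY}]
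A policy $\pi$ is PIIF if for all $i\ne j$ there is a \emph{witness}
$p\in\Delta(\C)$ such that $\pi_i\succeq_i p$ and
\begin{itemize}
\item in the \emph{single-task} setting, with metric $d$:
\ $\frac12\|p-\pi_j\|_1\le d(i,j)$;
\item in the \emph{multiple-task} setting, with metrics $\{d_c\}$:
\ $|p(c)-\pi_j(c)|\le d_c(i,j)$ for all $c\in\C$.
\end{itemize}
\end{definition}

If $i$ does not envy $j$, that is, $\pi_i\succeq_i\pi_j$, then $\pi_j$ is a
witness. Averaging witnesses shows that the PIIF policies for a fixed profile
form a convex set.

An \emph{instance} consists of $\X$, $\C$, the metrics, and values
$v_i(c)\ge0$, such as advertisers' bids. The revenue of a policy is
$\Rev(\pi)=\sum_{i,c}v_i(c)\pi_i(c)$. For a profile $u=(u_i)_{i\in\X}$, let
$\OPT(u)$ be the largest revenue of a PIIF policy. In our constructions, all
values that are not mentioned are zero.

\begin{definition}[Strategyproof PIIF mechanism]
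A \emph{PIIF mechanism} $\M$ maps each profile $u$ to a policy that is PIIF
for $u$. It is \emph{strategyproof} if
$\M(u)_i\succeq_i\M(u_i',u_{-i})_i$ for all $u$, $i$ and $u_i'$, where
$\succeq_i$ is the preference of $u_i$. For expected utilities in $[0,1]$, it
is \emph{$\gamma$-strategyproof} if no misreport gains more than $\gamma$.
\end{definition}

This covers mechanisms that randomize over policies. Replacing a random policy
by its mean preserves revenue, incentives and, by convexity, PIIF.

Our lower bounds use a weaker incentive condition. Fix a \emph{prior} under
which types are independent and finitely supported. The \emph{interim
allocation} of $i$ with report $t$ is $\E_{u_{-i}}[\M(t,u_{-i})_i]$. A
mechanism is \emph{Bayesian incentive compatible} (BIC) if each type in $i$'s
support weakly prefers its own interim allocation to that of every other type
in her support. We define $\gamma$-BIC by allowing a gain of $\gamma$. A
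$\gamma$-strategyproof mechanism is $\gamma$-BIC for every prior. If it
guarantees a fraction $\beta$ of $\OPT$ at every profile, then
\begin{equation}\label{eq:yao}
\beta\cdot\E[\OPT(u)]\le\E[\Rev(\M(u))].
\end{equation}
Each lower bound below exhibits a prior, bounds $\E[\OPT]$ from below, and
bounds $\E[\Rev]$ from above.

\subsection{Ignoring preferences}

\begin{proposition}\label{prop:base}
In both settings and for both preference classes, $\rho(k)\le k$. For expected
utilities in $[0,1]$ and $\gamma\in[0,1]$, some $\gamma$-strategyproof PIIF
mechanism always earns at least $\big(\gamma+\frac{1-\gamma}{k}\big)\OPT(u)$.
\end{proposition}
\begin{proof}
The policy that gives everyone the uniform lottery is PIIF for all profiles.
It earns $\frac1k\sum_{i,c}v_i(c)\ge\OPT(u)/k$. For the second claim, mix it
with an optimal PIIF policy, giving the latter weight $\gamma$. Only that part
depends on the reports.
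\end{proof}

\subsection{Elicitation is free with two outcomes}

\begin{theorem}\label{thm:two}
Let $k=2$. In both settings, there is a polynomial-time strategyproof PIIF
mechanism that earns $\OPT(u)$ at every profile.
\end{theorem}
\begin{proof}
Let $\C=\{0,1\}$ and identify a policy with the vector $z\in[0,1]^\X$ of
probabilities of outcome $1$. The two preference classes coincide. Put
$\delta=d$ in the single-task setting and $\delta=\min(d_0,d_1)$ in the
multiple-task setting. The PIIF constraints of $i$ are
\[
z_j-z_i\le\delta(i,j)\ \ \forall j\quad\text{if $i$ prefers $1$},\qquad
z_i-z_j\le\delta(i,j)\ \ \forall j\quad\text{if $i$ prefers $0$}.
\]
An indifferent individual has no constraints. The mechanism returns the
feasible $z$ for which $\Lambda(z)=(\Rev(z),z)$ is lexicographically largest.
This takes $|\X|+1$ linear programs.

We use only that $\Lambda$ is affine and injective, so by symmetry we may
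assume that a manipulator $i$ prefers $1$. Let $x$ be the output when she is
truthful and $y$ the output when she lies, and suppose $y_i>x_i$. Define
\[
S=\{j:y_j>x_j\},\qquad \lambda=\min_{j\in S}(y_j-x_j),\qquad
x'=x+\lambda\mathbf 1_S,\qquad y'=y-\lambda\mathbf 1_S .
\]
Both $x'$ and $y'$ lie in $[0,1]^\X$. Consider a constraint
$z_a-z_b\le\delta(a,b)$. Passing from $x$ to $x'$ raises its left side only if
$a\in S$ and $b\notin S$, and then $x'_a-x'_b\le y_a-y_b$. Passing from $y$ to
$y'$ raises it only if $a\notin S$ and $b\in S$, and then
$y'_a-y'_b\le x_a-x_b$. So $x'$ and $y'$ satisfy every constraint common to
the two profiles.

A constraint present only at the truthful profile has $b=i\in S$, so $x'$
satisfies it. A constraint present only after the lie has $a=i\in S$, so $y'$
satisfies it. Thus $x'$ and $y'$ are feasible for their respective profiles.
But $\Lambda(x')-\Lambda(x)$ and $\Lambda(y')-\Lambda(y)$ are nonzero and
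opposite. One of them is lexicographically positive, a contradiction.
\end{proof}

\section{Revenue under Single-Task PIIF}
\label{sec:single}

Our constructions give each strategic individual a \emph{plain} type.
Fairness alone prevents the decision-maker from earning much from plain
individuals. The other types can be profitable when known, but they can pose
as plain.

\subsection{Stochastic domination}

\begin{theorem}\label{thm:sd}
In the single-task setting with stochastic-domination preferences,
$\rho(k)\ge(k-2)/16$ for all $k\ge3$. This holds with strict rankings and
$d\equiv0$.
\end{theorem}
\begin{proof}
Let $m=\lfloor(k-1)/2\rfloor$ and $\X=[m]$. Take $d\equiv0$, so that PIIF is
EF. Name distinct outcomes $e_1,\dots,e_m,a_1,\dots,a_m,o$, and let
$v_i(e_i)=1$. Individual $i$ has each of the following rankings with
probability $1/2$:
\begin{align*}
\text{plain:}\quad&e_1\succ\dots\succ e_m\succ a_i\succ o\succ\text{the rest},\\
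\text{special:}\quad&a_i\succ(e_j\text{ for $j\ne i$, in order})\succ e_i\succ o
\succ\text{the rest}.
\end{align*}
In both, her top $m+1$ outcomes form the set $U_i=\{e_1,\dots,e_m,a_i\}$.

\emph{The optimum.} Give a special $i$ the uniform lottery on $\{a_i,e_i\}$
and a plain $i$ the uniform lottery on $\{e_1,o\}$. Her allocation has mass at
least $1/2$ on each of her nonempty upper sets, and mass $1$ on each upper set
strictly containing $U_i$. Everyone else's allocation has mass $1/2$ on $U_i$.
The policy is therefore EF, and $\E[\OPT]\ge m/4$.

\emph{The mechanism.} Two plain individuals share the upper sets
$\{e_1,\dots,e_r\}$ for all $r\le m$. By EF, they receive the same mass on
each $e_r$. Hence $\sum_{i\text{ plain}}\pi_i(e_i)\le1$ at every profile. Let
$P_i$ and $Q_i$ be the interim allocations of the plain and special types.
Taking expectations gives $\sum_iP_i(e_i)\le2$.

BIC for the plain type gives $P_i(U_i)\ge Q_i(U_i)$. BIC for the special type
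gives $Q_i(U_i\setminus\{e_i\})\ge P_i(U_i\setminus\{e_i\})$. Together these
imply $Q_i(e_i)\le P_i(e_i)$, so $\E[\Rev]\le2$. By \eqref{eq:yao},
$\rho(k)\ge m/8$.
\end{proof}

\subsection{Expected utility}

\begin{theorem}\label{thm:eu}
In the single-task setting with expected utilities, $\rho(k)\ge N^2/21$ for
all integers $N\ge2$ and $k\ge N^3+N^2+1$. In particular,
$\rho(k)=\Omega(k^{2/3})$.
\end{theorem}

\noindent\textbf{Intuition.}
A profitable individual strongly dislikes one outcome $t$ from a large pool.
Knowing $t$ helps the decision-maker in two ways. It can put a little $t$ in
the allocations of her few close peers, so that she does not envy them. For
everyone farther away, it needs to put $t$ only in the witness. If she poses
as plain, the mechanism cannot use $t$ to deter her, since it cannot guess $t$.

\begin{proof}
There are $N$ groups. Group $g$ has a leader $\ell_g$ and $N$ further
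individuals, called members. The distance is $0$ within a group and $1/N$
between groups. Each member $i$ has her own outcome $e_i$, with $v_i(e_i)=1$.
Let $E_g$ be the set of these outcomes for group $g$. There is also a pool $F$
of $N^3$ other outcomes and one more outcome $o$.

Leader $\ell_g$ has cost $p(E_g)$. With probability $1/2$, member $i$ is plain
and has cost $p(e_i)$. Otherwise she \emph{names} a uniformly random $t\in F$
and has cost $p(e_i)+Np(t)$.

\emph{The optimum.} Call a member \emph{unique} if she names an outcome that
no one else in her group names. This has probability at least
$\frac12\big(1-\frac{N}{2N^3}\big)\ge\frac7{16}$. Give each individual mass
$\frac1{2N}$ on every outcome named in her group, except the one she names
herself. Give each unique member $i$ mass $1/2$ on $e_i$. This uses total mass
at most $1$ per individual. Put the remainder on $o$.

Everyone other than the unique members has cost $0$ and envies no one. Let $i$
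be a unique member who names $t$, so that her cost is $1/2$. For any other $j$
in her group, $\pi_j(t)=\frac1{2N}$, and she does not envy $j$. For $j$ in
another group, $(1-\frac1N)\pi_j+\frac1N\mathbf 1_t$ is within distance $1/N$
of $\pi_j$ and costs her at least $1$, so it is a witness. The policy is PIIF,
and $\E[\OPT]\ge7N^2/32$.

\emph{The mechanism.} PIIF gives $\pi_i(e_i)\le\pi_{\ell_g}(e_i)$ for a plain
member $i$ of group $g$. It also gives
$\pi_{\ell_g}(E_g)\le\pi_{\ell_1}(E_g)+1/N$. So at every profile
\[
\sum_{i\text{ plain}}\pi_i(e_i)\le\sum_g\pi_{\ell_g}(E_g)
\le\sum_g\pi_{\ell_1}(E_g)+1\le2 .
\]
Let $P_i$ be the interim allocation of a plain member $i$, and $Q_{i,t}$ her
interim allocation when she names $t$. Then $\sum_iP_i(e_i)\le4$, and BIC gives
\[
Q_{i,t}(e_i)\le Q_{i,t}(e_i)+NQ_{i,t}(t)\le P_i(e_i)+NP_i(t).
\]
The average of $NP_i(t)$ over $t\in F$ is at most $1/N^2$. Therefore
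$\E[\Rev]\le\sum_i\big(P_i(e_i)+\frac1{2N^2}\big)\le\frac92$. By
\eqref{eq:yao}, $\rho(k)\ge7N^2/144\ge N^2/21$.
\end{proof}

\paragraph{Envy-free classification.}
With a single group and $|F|=N^2$, the same calculations give
$\E[\OPT]\ge3N/16$ and $\E[\Rev]\le5/2$. Here $d\equiv0$. So the price of
elicitation is already $\Omega(\sqrt k)$ for EF with expected utilities, the
fairness notion of \cite{BDNP}.

\section{Elicitation in Targeted Advertising: Multiple-Task PIIF}
\label{sec:multi}

Throughout this section, preferences are expected utilities and all distances
are $0$ or $1$. Both constructions contain a \emph{hub} $h$, who is indifferent
among outcomes and has one peer for each task. Her single unit of probability
limits the revenue from all $k$ tasks at once. This device comes from the
lower bounds for IF in \cite{KKRY,CIJ}.

\subsection{Revenue and approximate incentives}

We first turn the example from the introduction into a near-converse of
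Proposition~\ref{prop:base}.

\begin{theorem}\label{thm:robust}
For every $k\ge2$, there is a multiple-task instance with $k+1$ individuals on
which, for every $\gamma\ge0$, no $\gamma$-strategyproof PIIF mechanism
guarantees more than a $\gamma+6/k$ fraction of $\OPT$. This holds with
utilities in $\{0,1\}$.
\end{theorem}
\begin{proof}
Besides $h$, there is an individual $i_c$ for each $c\in\C$, with
$v_{i_c}(c)=1$. Set $d_c(i_c,h)=0$, and let all other distances between
distinct individuals be $1$. With probability $1/2$, $i_c$ is plain and has
utility $1-p(c)$. Otherwise she names a uniformly random $t\ne c$ and has
utility $1-p(c)-p(t)$.

\emph{The optimum.} Give $i_c$ the outcome $c$ if she is not plain, and any
other outcome if she is. Give $h$ anything. The hub and the plain individuals
envy no one. Suppose $i_c$ names $t$. Toward $h$, the allocation with mass
$\pi_h(c)$ on $c$ and the rest on $t$ is a witness. Toward anyone else, her
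own allocation is a witness. Hence $\E[\OPT]\ge k/2$.

\emph{The mechanism.} If $i_c$ is plain, PIIF gives
$\pi_{i_c}(c)\le\pi_h(c)$. Her plain interim allocation $P_c$ therefore
satisfies $P_c(c)\le2\,\E[\pi_h(c)]$, and so $\sum_cP_c(c)\le2$. By
$\gamma$-BIC, her interim probability of $c$ when she names $t$ is at most
$P_c(c)+P_c(t)+\gamma$. Averaging over $t$ and summing over $c$,
\[
\E[\Rev]\le2+\frac k2\Big(\frac1{k-1}+\gamma\Big)\le3+\frac{\gamma k}2 .
\]
Now apply \eqref{eq:yao}.
\end{proof}

\subsection{Ignoring preferences is optimal with three or more outcomes}

Theorem~\ref{thm:robust} leaves room for a constant-factor improvement on the
uniform lottery, and it says nothing for small $k$. Our main theorem closes
both gaps.

\begin{theorem}\label{thm:main}
Let $k\ge3$, and let $\varepsilon\le1/(10k)$ be the reciprocal of a positive
integer. There is a multiple-task instance with $k$ outcomes, and a prior with
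at most two types per individual, such that every BIC PIIF mechanism $\M$ has
\[
\E[\Rev(\M(u))]\le1+3\varepsilon k,\qquad\text{while}\qquad
\E[\OPT(u)]\ge(1-5\varepsilon)k .
\]
Consequently, $\rho(k)=k$.
\end{theorem}

\noindent\textbf{Intuition.}
For each outcome $c$ we build long chains of individuals who dislike $c$,
starting at the hub. Neighbors in a chain must not envy each other. If they
all have the same type, cost cannot rise along the chain, and the last person
gets about as much $c$ as the hub at most. Suppose instead that someone is
slightly more averse than her predecessor to an auxiliary outcome $a$. We can
give the predecessor more $a$ and less $c$, at no change in his cost. This
makes his allocation less attractive to her, so she can be given a little more
$c$. Repeating the step raises the probability of $c$ to nearly $1$.

A mechanism has two ways to make her admit her aversion. First, it can give
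her more $a$ when she claims to be plain. To prevent this, we place her in a
long row of individuals with increasing aversions to $a$. Their shares of $a$
must decrease along the row, so few reports can move the reporter's own share
by much. Second, it can let her report shift the costs earlier in the chain.
To prevent this, we let the chains branch widely, so that each report is one
of many competing for that influence.

\paragraph{Parameters.}
Choose an integer $m\ge2$ so large that $B=\lceil\log_2m\rceil+1$ satisfies
$4B\le\varepsilon^3\sqrt m$. Let $J=\{0,\dots,m-1\}$, and for $j\in J$ put
\[
\theta_j=\frac{\varepsilon j}m,\quad
\eta=\frac{\varepsilon}{4m^2},\quad
\tau=\varepsilon\eta,\quad
H=\Big\lfloor\frac{1-3\varepsilon}{\tau}\Big\rfloor,\quad
L=\frac{2HB}{\varepsilon},\quad
N=\Big(\frac L\varepsilon\Big)^2 .
\]

\paragraph{Individuals.}
For each $c\in\C$ we build a separate graph $G_c$. Start with a complete
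$N$-ary tree of depth $L$ with root $r$. We call its vertices \emph{nodes} and
write $w^-$ for the parent of $w$. Replace each tree edge $w^-w$ by $m$
internally disjoint paths of length three. For $j\in J$, the edges of the
$j$th path, in order from $w^-$ to $w$, are
\[
T_{w,j},\qquad A_{w,j},\qquad S_{w,j}.
\]
Finally, join $r$ to a new vertex $z_c$ by an edge $R$. The replacement paths
have odd length, so $G_c$ is bipartite. Call the side containing $z_c$ the
left side. The individuals are the \emph{edges} of these $k$ graphs, together
with the hub $h$. For each leaf $w$ of the tree in $G_c$ and each $j\in J$,
the value of giving $c$ to $S_{w,j}$ is $1/(mN^L)$.

\paragraph{Types.}
For each $c$, fix two distinct outcomes $a,o\in\C\setminus\{c\}$. This is
where $k\ge3$ is used. Within $G_c$, an individual with \emph{parameter} $s$
has cost
\[
K_s(p)=p(c)+s\,p(a).
\]
The parameter of $R$ is $\theta_0=0$, and that of $T_{w,j}$ and $A_{w,j}$ is
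$\theta_j$. Each $S_{w,j}$ is independently either \emph{plain}, with
parameter $\theta_j$, or \emph{averse}, with parameter $\theta_j+\eta$, each
with probability $1/2$. All parameters lie in $[0,\varepsilon]$.

\paragraph{Metrics.}
Each individual has a label for each task. The distance for that task is $0$
if the labels agree and $1$ otherwise. An edge of $G_c$ is labeled by its left
endpoint for task $c$, by its right endpoint for task $o$, and by a new symbol
$\star_c$ for every other task. The hub is labeled $z_c$ for each task $c$.
The PIIF constraints are then of four kinds.
\begin{enumerate}
\item[(i)] Two edges of $G_c$ with a common endpoint have equal labels for
$k-1$ tasks. A witness must match the other individual's allocation on those
tasks, and hence everywhere. So PIIF says that neither envies the other.
\item[(ii)] Two edges of $G_c$ with no common endpoint differ exactly on tasks
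$c$ and $o$. A witness may move mass freely between these two outcomes.
\item[(iii)] The edge $R$ of $G_c$ agrees with the hub only on task $c$. Her
constraint toward the hub is $\pi_R(c)\le\pi_h(c)$. The hub's own constraints
always hold, since she is indifferent.
\item[(iv)] All other pairs differ on every task and are unconstrained.
\end{enumerate}

\begin{lemma}\label{lem:opt}
$\E[\OPT(u)]\ge(1-5\varepsilon)k$.
\end{lemma}
\begin{proof}
Give the hub the uniform lottery. We describe the policy on a fixed $G_c$.

\emph{Allocations.} For $j\in J$ and integers $0\le n\le H$, define
\begin{align*}
p_{j,n}(c)&=\varepsilon^2+\tfrac12\theta_j^2+\tau n,&
p_{j,n}(a)&=\varepsilon-\theta_j,\\
q_{j,n}(c)&=p_{j,n}(c)-\varepsilon\theta_j,&
q_{j,n}(a)&=p_{j,n}(a)+\varepsilon,
\end{align*}
with the remaining mass on $o$. The mass on $c$ lies in
$[0,1-3\varepsilon+\frac32\varepsilon^2]$ and the mass on $a$ lies in
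$[0,2\varepsilon]$, so these are distributions. Direct expansion gives
\begin{align}
K_s(p_{j,n})&=\big(\varepsilon^2+\varepsilon s-\tfrac12s^2\big)
 +\tfrac12(s-\theta_j)^2+\tau n,\label{eq:p}\\
K_s(q_{j,n})&=K_s(p_{j,n})+\varepsilon(s-\theta_j).\label{eq:q}
\end{align}

\emph{The policy.} We define heights $n_j(w)$ from the root down, and write
$\mu(w)=\min_jn_j(w)$. Let $n_j(r)=0$. Say that $j$ \emph{advances} at
$w\ne r$ if $S_{w,j}$ is averse and $n_j(w^-)=\mu(w^-)<H$. In that case let
$n_j(w)=n_j(w^-)+1$, and otherwise let $n_j(w)=n_j(w^-)$. By induction, the
heights at a node lie in $[0,H]$ and differ from each other by at most one.

Give $p_{0,0}$ to $R$. Writing $n=n_j(w^-)$, give the triple
$(T_{w,j},A_{w,j},S_{w,j})$ the allocations
\[
(p_{j,n},\,q_{j,n},\,p_{j,n+1})\ \text{ if $j$ advances at $w$},\qquad
(p_{j,n},\,p_{j,n},\,p_{j,n})\ \text{ otherwise}.
\]

\emph{Fairness.} We first check (i) at a node $w$. Every edge at $w$ has, for
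some $j$, the allocation $p_{j,n_j(w)}$ and a parameter
$s\in\{\theta_j,\theta_j+\eta\}$. For $j'\ne j$,
\[
\tfrac12(s-\theta_{j'})^2-\tfrac12(s-\theta_j)^2
\ge\tfrac12\Big(\frac\varepsilon m-\eta\Big)^2-\tfrac12\eta^2
=\frac{\varepsilon}{2m}\Big(\frac\varepsilon m-2\eta\Big)
\ge\frac{\varepsilon^2}{4m^2}=\tau .
\]
Since heights at $w$ differ by at most one, \eqref{eq:p} shows that there is
no envy at $w$.

Next we check (i) at the two inner vertices of a path. If $j$ does not advance
at $w$, the three allocations are equal. If it does, then by \eqref{eq:p} and
\eqref{eq:q},
\[
K_{\theta_j}(p_{j,n})=K_{\theta_j}(q_{j,n})<K_{\theta_j}(p_{j,n+1}),\qquad
K_{\theta_j+\eta}(p_{j,n+1})=K_{\theta_j+\eta}(q_{j,n}).
\]
The first relation shows that $T_{w,j}$ and $A_{w,j}$ do not envy their
neighbors on the path. The second shows that $S_{w,j}$, who is averse, does
not envy $A_{w,j}$.

For (ii), everyone's own cost is at most
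$1-3\varepsilon+\frac72\varepsilon^2\le1-2\varepsilon$. Take the other
individual's allocation and move all its mass on $o$ to $c$. The result has
mass at least $1-2\varepsilon$ on $c$, so it is a witness. Finally, (iii)
holds because $p_{0,0}(c)=\varepsilon^2\le1/k$.

\emph{Revenue.} Fix a leaf. Split the $L$ non-root nodes on the way to it into
$2H/\varepsilon$ blocks of $B$ consecutive nodes. Call a block \emph{good} if,
for every $j$, it contains a node $w$ with $S_{w,j}$ averse. Blocks are good
independently, each with probability at least $1-m2^{-B}\ge1/2$.

Across a good block, $\mu$ increases unless it already equals $H$. Indeed, if
$\mu$ stayed at a value below $H$, every $j$ at that height would advance
within the block, a contradiction. In an unending sequence of such blocks, the
expected wait for $H$ good ones is at most $2H$. By Markov's inequality, all
heights at the leaf equal $H$ with probability at least $1-\varepsilon$. In
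that event each $S_{w,j}$ at the leaf gets $c$ with probability at least
$\tau H\ge1-4\varepsilon$. So $G_c$ contributes at least
$(1-\varepsilon)(1-4\varepsilon)\ge1-5\varepsilon$ in expectation.
\end{proof}

\begin{lemma}\label{lem:mech}
Every BIC PIIF mechanism has $\E[\Rev(\M(u))]\le1+3\varepsilon k$.
\end{lemma}
\begin{proof}
Let $\pi=\M(u)$ with $u$ drawn from the prior, and fix $G_c$. For $w\ne r$,
let $\sigma_{w,j}$ be $+1$ if $S_{w,j}$ is plain and $-1$ if she is averse.
Define
\[
Z_{w,j}=K_{\theta_j}(\pi_{S_{w,j}}),\qquad
Y_{w,j}=\pi_{S_{w,j}}(a),\qquad
Z_{r,j}=K_{\theta_j}(\pi_R).
\]
These random variables lie in $[0,1]$. For any random variable $V$ and a
uniform sign $\sigma$, we have
$\E[V\mid\sigma=\pm1]=\E[V]\pm\E[\sigma V]$.

\emph{One step along a path.} If $S_{w,j}$ is plain, then she, $A_{w,j}$ and
$T_{w,j}$ all have parameter $\theta_j$. The edge $T_{w,j}$ shares the node
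$w^-$ with $S_{w^-,j}$, or with $R$ if $w^-=r$. Three applications of (i) give
\[
Z_{w,j}\le K_{\theta_j}(\pi_{A_{w,j}})\le K_{\theta_j}(\pi_{T_{w,j}})
\le Z_{w^-,j}\qquad\text{whenever }\sigma_{w,j}=1 .
\]
The averse type assigns cost $Z_{w,j}+\eta Y_{w,j}$ to the allocation of
$S_{w,j}$. Types are independent, so BIC for the averse type says that
$\E[\sigma_{w,j}(Z_{w,j}+\eta Y_{w,j})]\ge0$. Combining these facts,
\begin{align}
\E[Z_{w,j}]&=\E[Z_{w,j}\mid\sigma_{w,j}=1]-\E[\sigma_{w,j}Z_{w,j}]\notag\\
&\le\E[Z_{w^-,j}\mid\sigma_{w,j}=1]+\eta\,\E[\sigma_{w,j}Y_{w,j}]\notag\\
&=\E[Z_{w^-,j}]+\E[\sigma_{w,j}Z_{w^-,j}]+\eta\,\E[\sigma_{w,j}Y_{w,j}].
\label{eq:step}
\end{align}
We show that the last two terms are small on average.

\emph{Averaging over siblings.} Fix $j$ and a non-leaf node $x$. The signs of
its $N$ children are independent and $0\le Z_{x,j}\le1$. By Cauchy--Schwarz,
\begin{equation}\label{eq:sib}
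\frac1N\sum_{w:\,w^-=x}\E[\sigma_{w,j}Z_{x,j}]
\le\E\Big|\frac1N\sum_{w:\,w^-=x}\sigma_{w,j}\Big|\le\frac1{\sqrt N}.
\end{equation}

\emph{Averaging over a row.} Fix $w\ne r$. For $j<m-1$, the individuals
$S_{w,j}$ and $S_{w,j+1}$ share the endpoint $w$. Their parameters satisfy
$s<s'$ at every profile, because $\eta<\varepsilon/m$. Adding their two
no-envy inequalities gives $(s'-s)(Y_{w,j+1}-Y_{w,j})\le0$. Thus $Y_{w,j}$ is
nonincreasing in $j$. Put $Y_{w,m}=0$ and
$W_j=\sigma_{w,0}+\dots+\sigma_{w,j}$. Summation by parts yields
\[
\sum_{j\in J}\sigma_{w,j}Y_{w,j}
=\sum_{j\in J}(Y_{w,j}-Y_{w,j+1})W_j\le\max_{j\in J}|W_j|,
\]
since the coefficients of the $W_j$ are nonnegative and sum to at most one.
Doob's $L^2$ maximal inequality gives
$\E[\max_jW_j^2]\le4\,\E[W_{m-1}^2]=4m$. Therefore
\begin{equation}\label{eq:row}
\frac1m\sum_{j\in J}\E[\sigma_{w,j}Y_{w,j}]\le\frac2{\sqrt m}.
\end{equation}

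\emph{Summing over depths.} Let $\zeta_\ell$ be the average of $\E[Z_{w,j}]$
over all $j$ and all nodes $w$ of depth $\ell$. By \eqref{eq:step},
\eqref{eq:sib} and \eqref{eq:row},
\[
\zeta_\ell\le\zeta_{\ell-1}+\frac1{\sqrt N}+\frac{2\eta}{\sqrt m}.
\]
We have $L/\sqrt N=\varepsilon$. Also $H\le1/(\varepsilon\eta)$, so
$2L\eta/\sqrt m\le4B/(\varepsilon^2\sqrt m)\le\varepsilon$. By (iii),
$\zeta_0\le\E[\pi_R(c)]+\varepsilon\le\E[\pi_h(c)]+\varepsilon$. Hence
\[
\zeta_L\le\E[\pi_h(c)]+3\varepsilon .
\]
Since $\pi_{S_{w,j}}(c)\le Z_{w,j}$, the expected revenue from $G_c$ is at most
$\zeta_L$. Sum over $c$ and use $\sum_c\pi_h(c)=1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The two inequalities are Lemmas~\ref{lem:opt} and~\ref{lem:mech}. By
\eqref{eq:yao}, $\rho(k)\ge(1-5\varepsilon)k/(1+3\varepsilon k)$. Letting
$\varepsilon\to0$ gives $\rho(k)\ge k$, and Proposition~\ref{prop:base} gives
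equality.
\end{proof}

\paragraph{Indirect elicitation.}
Consider any protocol in which individuals act strategically to influence
their final allocations, for example by choosing what to click. A Bayes--Nash
equilibrium of the protocol defines a BIC mechanism, which maps each profile
to the expected resulting policy. If that policy is always PIIF for the true
preferences, Theorem~\ref{thm:main} applies. So inferring preferences from
strategic behavior does not avoid the bound.

\section{Discussion}
\label{sec:discuss}

We close by placing the results among earlier work and examining the
assumptions on which they depend.

\subsection{Further related works}

The closest work is \cite{KKRY}, whose definitions we use throughout. Chawla,
Ilvento and Jagadeesan \cite{CIJ} let users declare preferred ad categories
and compare fair mechanisms with the unfair optimum. Karni, Rothblum and Yona
\cite{KRY} study PIIF in stable matching. We know of no earlier lower bound on
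the revenue of truthful PIIF mechanisms.

Measuring a truthful mechanism against a fair benchmark is not new. Devanur,
Hartline and Yan \cite{DHY} use envy-free benchmarks for auctions, and Bei, Li
and Luo \cite{BLL} use the best fair allocation as a benchmark for dividing
computing resources. In the latter model, Lou and Luo \cite{LL} recently
proved a result of the same shape as ours. The ratio is close to $1$ for two
resources, and it is $m$ for $m\ge3$ resources, for deterministic
strategyproof mechanisms that give everyone at least the value of an equal
share. Their loss is in social welfare and comes from scarcity. In our model
outcomes are not scarce, and welfare is maximized truthfully by giving
everyone her favorite.

The tension between truthfulness and EF has been studied with payments
\cite{GH,CFFKO,FW} and in random assignment \cite{BM,SP}. The comparison of
upper sets in Theorem~\ref{thm:sd} is a standard step in the random assignment
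literature. Azevedo and Budish \cite{AB} show that envy-free mechanisms become
approximately truthful as a market with a fixed finite set of types grows.
There is no conflict with our bounds, since our markets do not arise by
replicating a fixed set of types and metric positions.

We borrow several other tools. The exchange in Theorem~\ref{thm:two} is the
usual one for difference constraints in discrete convex analysis \cite{Mur}.
Constraint (i) is envy-freeness on a graph \cite{AKP}. Equation~\eqref{eq:p}
is a quadratic scoring rule \cite{Bri}. Inequality~\eqref{eq:sib} is a simple
case of the principle that few independent players can be pivotal \cite{AS}.

\subsection{Revisiting the assumptions behind the lower bounds}

First, our instances place the decision-maker in conflict with individuals,
and we do not require the values $v_i$ to respect the metric. Some conflict is
necessary, as the case of social welfare shows. Restrictions on bids, such as
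those of \cite{CIJ}, might permit better mechanisms.

Second, the exact constant in Theorem~\ref{thm:main} relies on exact
constraints, on allocations having total mass one, and on a population of size
exponential in a power of $1/\varepsilon$. Theorem~\ref{thm:robust} shows that
a loss of order $k$ already occurs with $k+1$ individuals and approximate
incentives. It also tolerates approximate fairness. If a witness may beat the
individual's allocation by $\gamma'$, its proof gives
$\sum_cP_c(c)\le2+\gamma'k$, and the fraction becomes $\gamma+2\gamma'+6/k$.

Third, we have not determined the price of elicitation for a single task with
expected utilities. It lies between $\Omega(k^{2/3})$ and $k$, and it remains
open whether a strategyproof mechanism achieves a factor $o(k)$ there.

\end{document}
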